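# A Short Proof of the Consistency of Bernstein Polynomial Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bernstein prior generates a random density on $[0,1]$ by mixing a random number of known beta densities. Petrone and Wasserman (2002) proved that its posterior is weakly consistent at every continuous density, and Hellinger consistent if the number of components has a light tail.

We give an elementary proof of both statements, under their assumptions. It uses no Kullback-Leibler divergence, no covering or bracketing numbers and no general consistency theorem. The main step bounds a maximum of the likelihood ratio by an integral, by shrinking the simplex of weights towards one of its points. The same step gives consistency of the sieve maximum likelihood estimator, even when the true density has zeros.

## 1 Introduction

The *Bernstein prior* of Petrone (1999) is built from the beta densities

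$$\beta_{j,k}(x)=k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j},\qquad x\in[0,1],\quad 1\le j\le k.$$

Let $S_k$ be the simplex of probability vectors in $\mathbf R^k$. The model has three stages:

(a) an order $k\ge1$ is drawn with probability $p(k)$;

(b) given $k$, a vector of weights $w$ is drawn from a distribution $H_k$ on $S_k$;

(c) given $k$ and $w$, the observations are independent with density $b_w=\sum_{j=1}^k w_j\beta_{j,k}$.

Suppose that the data are in fact i.i.d. from a distribution $P_0$ whose density $f_0$ is continuous on $[0,1]$. We allow $f_0$ to vanish. We prove that

(i) if $p$ and the $H_k$ have full support, the posterior is weakly consistent at $P_0$;

(ii) if in addition $p$ has a light tail, the posterior is Hellinger consistent at $P_0$;

(iii) the maximum likelihood estimator of order $k_n$ is Hellinger consistent whenever $k_n\to\infty$ and $k_n=o(n)$.

Statements (i) and (ii) are the main result of Petrone and Wasserman (2002, Theorems 2 and 5). Their proof first places $f_0$ in the Kullback-Leibler support of the prior, using an inequality of Ghosal, Ghosh and Ramamoorthi (1999*a*) to handle zeros of $f_0$. Then (i) follows from Schwartz (1965). For (ii) they combine a variant of the theorem of Barron, Schervish and Wasserman (1999) with a bracketing bound of Genovese and Wasserman (2000).

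Two lighter routes to (ii) are known. One covers the model by small balls and tests $f_0$ against each of them (Ghosal, Ghosh and Ramamoorthi, 1999*b*; Ghosal and van der Vaart, 2017, Theorem 6.23). The other, which is the closest to ours, is due to Walker (2004, sections 5 and 6.3). It replaces the tests by a recursion for the square root of the integrated likelihood on each ball. Both routes need a covering bound, a proof of Kullback-Leibler support and the resulting asymptotic lower bound on the marginal likelihood. More recently, Bariletto and Walker (2026) have passed from Schwartz's theorem to Hellinger consistency by controlling the largest likelihood ratio on a sieve, with applications to Gaussian mixtures.

We use instead the fact that mixing a density with a small amount of another one can reduce it only by a factor close to one. Mixing $f_0$ with the uniform density gives a deterministic lower bound for the denominator of the posterior. Mixing $b_w$ with all the densities of the same order gives an upper bound for the numerator.

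The ingredients have earlier sources. The shrunken simplex is the device by which Blum and Kalai (1999) analysed the universal portfolio of Cover (1991). Compton et al. (2026, Theorem 2) use the same contraction to bound the local entropy of mixtures. Taking expectations of square roots of likelihood ratios follows Walker and Hjort (2001) and Walker (2004). Prior mass conditions involving a uniform bound on $f_0/f$ appear in Ghosal, Ghosh and van der Vaart (2000). Our contribution is to combine these ideas into a direct proof.

Sections 2 and 3 prove (i) and (ii), and section 4 proves (iii). The last section comments on other mixture models.

## 2 Weak consistency

We regard the prior $\pi=\sum_k p(k)H_k$ as a measure on the disjoint union $\Theta$ of the simplices $S_k$. The prior and the posterior on densities are obtained through the map $w\mapsto b_w$. Expectations $E_0$ and almost sure statements refer to i.i.d. sampling from $P_0$. Since $f_0(X_i)>0$ a.s., we may define, for $w\in\Theta$ and Borel sets $A\subset\Theta$,

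$$R_n(w)=\prod_{i=1}^n\frac{b_w(X_i)}{f_0(X_i)},\qquad N_n(A)=\int_A R_n(w)\,\pi(dw).$$

The posterior given $X^n=(X_1,\dots,X_n)$ is $\pi(A\mid X^n)=N_n(A)/N_n(\Theta)$. As $E_0R_n(w)=(\int_{\{f_0>0\}}b_w)^n\le1$, Fubini's theorem gives

$$E_0N_n(A)\le\pi(A).\tag{1}$$

**Theorem 1** *Let $f_0$ be continuous on $[0,1]$. Assume that, for every $k$, $p(k)>0$ and $H_k$ gives positive mass to each nonempty relatively open subset of $S_k$. Then the posterior probability of every weak neighborhood of $P_0$ tends to one a.s.*

The condition on $H_k$ holds when $H_k$ has a positive density, which is what Petrone and Wasserman assume. The denominator of the posterior is controlled by the following result. Its proof is Bernstein's probabilistic argument for the Weierstrass theorem, applied to the Kantorovich polynomials (see Lorentz, 1953).

**Theorem 2** *Let $f_0$ be continuous on $[0,1]$ and let $0<\gamma<1$. For all large $k$, the set*

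$$G_k=\{w\in S_k:\ b_w(x)>\gamma f_0(x)\text{ for all }x\in[0,1]\}$$

*is nonempty and relatively open in $S_k$.*

**Proof.** The set is open because $\min_x\{b_w(x)-\gamma f_0(x)\}$ is continuous in $w$. To find a point in it, take the continuous density $q=\gamma f_0+1-\gamma$ and the weights $w_j=\int_{(j-1)/k}^{j/k}q$. Let $Y$ be binomial $(k-1,x)$, let $V$ be an independent uniform variable on $[0,1]$, and put $Z=(Y+V)/k$. Then

$$b_w(x)=E\,q(Z),\qquad E(Z-x)^2=\frac{(k-1)x(1-x)+E(V-x)^2}{k^2}\le\frac1k .$$

By Chebyshev's inequality and the uniform continuity of $q$, we have $b_w\to q$ uniformly as $k\to\infty$. Since $q-\gamma f_0=1-\gamma>0$, it follows that $w\in G_k$ for all large $k$. $\diamond$

On $G_k$ we have $R_n\ge\gamma^n$. Fixing one large $k$, we see that under the assumptions of Theorem 1

$$N_n(\Theta)\ge c_\gamma\gamma^n\quad\text{for all }n,\qquad\text{where }c_\gamma=\pi(G_k)>0.$$

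This yields the criterion that we use for both kinds of consistency:

$$E_0\sqrt{N_n(A)}=O(s^n)\ \text{ for some }s\in(0,1)\quad\Longrightarrow\quad\pi(A\mid X^n)\to0\ \text{ a.s.}\tag{2}$$

Indeed, take $\gamma\in(s^2,1)$. Then $E_0\sqrt{\pi(A\mid X^n)}=O((s/\sqrt\gamma)^n)$, so the series $\sum_n\sqrt{\pi(A\mid X^n)}$ has finite mean and converges a.s.

**Proof of Theorem 1.** A basic weak neighborhood of $P_0$ is specified by finitely many continuous functions. Center and rescale them, and take each with both signs. The complement of the neighborhood is then covered by finitely many sets of the form

$$A=\Big\{w:\int g\,b_w\ge2t\Big\},\qquad\text{where } |g|\le1,\quad\int gf_0=0,\quad 0<t\le\tfrac12 .$$

Put $u=1-tg\ge\frac12$. For $w\in A$ we have $\int u\,b_w\le1-2t^2$. The identity $1/u=1+tg+t^2g^2/u$ gives $\int f_0/u\le1+2t^2$. Let $U_n=\prod_{i=1}^nu(X_i)$, so that $E_0[U_nR_n(w)]\le(\int u\,b_w)^n$. By the Cauchy-Schwarz inequality and Fubini's theorem,

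$$\Big(E_0\sqrt{N_n(A)}\Big)^2\le E_0[U_nN_n(A)]\;E_0[1/U_n]\le(1-2t^2)^n(1+2t^2)^n=(1-4t^4)^n .$$

Now apply (2). $\diamond$

## 3 Strong consistency

The Hellinger distance between densities is given by $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We work with the affinity $\rho(w)=\int\sqrt{b_wf_0}\in[0,1]$, which satisfies

$$d_H^2(f_0,b_w)=2-2\rho(w),\qquad E_0\sqrt{R_n(w)}=\rho(w)^n.\tag{3}$$

**Theorem 3** *In addition to the assumptions of Theorem 1, let there be $r>0$ and a sequence $k_n=o(n)$ with $\sum_{k\ge k_n}p(k)\le e^{-nr}$ for all large $n$. Then, for every $\epsilon>0$,*

$$\pi\big(\{w:d_H(f_0,b_w)\ge\epsilon\}\mid X^n\big)\to0\quad a.s.$$

For the proof we need a version of the second identity in (3) that is uniform in $w$. Given $a\in(0,1)$, let

$$M_{n,k}=\sup\big\{\sqrt{R_n(w)}:\ w\in S_k,\ \rho(w)\le a\big\},$$

with $\sup\emptyset=0$. This is measurable, since $R_n$ is continuous in $w$ and the supremum may be taken over a countable dense subset.

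**Theorem 4** *For every $a\in(0,1)$ there exist $\eta,\theta\in(0,1)$, depending only on $a$, such that*

$$E_0M_{n,k}\le\eta^{-(k-1)}\theta^n\qquad\text{for all }n,k\ge1 .$$

**Proof.** Choose $\eta>0$ so small that $\theta=(a+\sqrt\eta)/\sqrt{1-\eta}<1$. Let $\mu$ be the uniform probability on $S_k$ and let $D=\{v\in S_k:\rho(v)\le a+\sqrt\eta\}$.

Fix $w\in S_k$ with $\rho(w)\le a$. The set $T=(1-\eta)w+\eta S_k$ is contained in $S_k$ and is a copy of it scaled by $\eta$, so $\mu(T)=\eta^{k-1}$. Every $v\in T$ satisfies $b_v=(1-\eta)b_w+\eta b_z$ for some $z\in S_k$. Hence $b_v\ge(1-\eta)b_w$ and $\sqrt{b_v}\le\sqrt{b_w}+\sqrt{\eta b_z}$, which give

$$R_n(v)\ge(1-\eta)^nR_n(w),\qquad\rho(v)\le a+\sqrt\eta .$$

The second inequality says that $T\subset D$. Integrating the square root of the first over $T$, we obtain

$$\eta^{k-1}(1-\eta)^{n/2}\sqrt{R_n(w)}\le\int_D\sqrt{R_n(v)}\,\mu(dv).$$

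The right side does not depend on $w$, so we may replace $\sqrt{R_n(w)}$ by $M_{n,k}$. By (3), the right side has mean $\int_D\rho^n\,d\mu\le(a+\sqrt\eta)^n$. $\diamond$

**Proof of Theorem 3.** We may assume $\epsilon\le1$. By (3), the set in question is $A=\{w:\rho(w)\le a\}$ with $a=1-\epsilon^2/2$. Separating the small orders from the large ones gives

$$N_n(A)\le\sum_{k<k_n}M_{n,k}^2+N_n\Big(\bigcup_{k\ge k_n}S_k\Big).$$

Take square roots term by term, and then expectations. Theorem 4 applies to the sum, while Jensen's inequality and (1) apply to the last term. For large $n$ the result is

$$E_0\sqrt{N_n(A)}\le k_n\eta^{-k_n}\theta^n+e^{-nr/2}.\tag{4}$$

Since $k_n=o(n)$, the factor $k_n\eta^{-k_n}$ is $e^{o(n)}$, and (2) completes the proof. $\diamond$

**Remark.** The predictive density $\bar f_n=\int b_w\,\pi(dw\mid X^n)$ is also consistent. By concavity of the square root,

$$d_H^2(f_0,\bar f_n)\le\int d_H^2(f_0,b_w)\,\pi(dw\mid X^n)\le\epsilon^2+2\pi(A\mid X^n),$$

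so $d_H(f_0,\bar f_n)\to0$ a.s.

**Remark.** The tail condition can be relaxed to $\sum_{k\ge m}p(k)\le e^{-cm}$ for some $c>0$ and all large $m$, which admits geometric priors. Choose $\delta>0$ with $\eta^{-\delta}\theta<1$ and take $k_n=\lceil\delta n\rceil$. Then (4) holds with $r=c\delta$, and both of its terms decay exponentially.

## 4 Maximum likelihood sieve

Let $\hat f_n=b_{\hat w_n}$, where $\hat w_n$ is any maximizer of the likelihood over $S_{k_n}$. Petrone and Wasserman (2002, Theorem 8) study this estimator by means of an inequality of Wong and Shen (1995). They take $k_n=n^\alpha$ with $0<\alpha<1$, and $f_0$ bounded away from zero. Theorems 2 and 4 give consistency without these restrictions.

**Theorem 5** *Let $f_0$ be continuous on $[0,1]$, and let the integers $k_n$ satisfy $k_n\to\infty$ and $k_n=o(n)$. Then $d_H(f_0,\hat f_n)\to0$ a.s.*

**Proof.** Fix $\epsilon\in(0,1]$ and put $a=1-\epsilon^2/2$. Take $\eta,\theta$ from Theorem 4 and choose $\gamma\in(\theta^2,1)$. For large $n$ the set $G_{k_n}$ is nonempty, so $R_n(\hat w_n)\ge\gamma^n$. Therefore $d_H(f_0,\hat f_n)\ge\epsilon$ implies $M_{n,k_n}\ge\gamma^{n/2}$. By Markov's inequality, the latter event has probability at most $\eta^{-k_n}(\theta/\sqrt\gamma)^n$. These bounds are summable, and the Borel-Cantelli lemma applies. $\diamond$

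## 5 Final remarks

The form of the beta densities was used only in Theorem 2. The proof of Theorem 4 applies unchanged to mixtures of any $k$ known densities on any sample space, and to any true density $f_0$. It also makes no reference to the prior, since $\mu$ is only an auxiliary measure.

Consequently, the argument covers priors on mixtures of known components of the general kind proposed at the end of Petrone and Wasserman (2002). Such a posterior is Hellinger consistent at $f_0$ if the number of components has an exponential tail and the set $\{f:f\ge\gamma f_0\}$ has positive prior probability for every $\gamma<1$. The last condition is more demanding than Kullback-Leibler support for a general prior. For the Bernstein prior, Theorem 2 shows that it holds at every continuous density.
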